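# Conic Q-Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that any conic combination of single-linkage and minimum description length (MDL) criteria can be minimized to within a factor $1+\varepsilon$ in randomized polynomial time, for every fixed number $k$ of clusters and every fixed $\varepsilon>0$. The number of criteria is unrestricted, and each may be a nondecreasing concave function of an arbitrary submodular partition cost. The algorithm produces a polynomial-size list that approximately dominates every low-cost clustering, and the length of this list does not depend on the number of criteria. For 2 clusters the exponent of the running time is $O(\log(2/\varepsilon))$. This gives a quasi-polynomial exact algorithm for polynomially bounded integer costs, where a polynomial one would contradict the Exponential Time Hypothesis. The main tool is a structure theorem: every symmetric submodular function is bounded below by a hypergraph cut function that agrees with it on all singletons.

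## 1 Introduction

A data set often comes with many sources of evidence about how it should be clustered. Each feature or annotator may supply a distance, and each generative model supplies a description length. We would then like to partition the data into $k$ parts so as to minimize a weighted sum of the resulting criteria. Narasimhan, Jojic and Bilmes [1] observed that Queyranne's algorithm [2], as extended by Rizzi [3], finds optimal 2-clusterings for both the single-linkage and the MDL criterion. Their main argument for using one algorithm was that it should also optimize conic combinations of such criteria. Unfortunately, Rizzi's conditions are not preserved by addition, and the algorithm can fail on four points (Section 5). In this paper we show that the intended conclusion holds up to an arbitrarily small relative error. It holds for a larger class of criteria, and for any fixed number of clusters.

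The two kinds of criteria have been studied separately. A sum of single-linkage criteria is a *hedge cut* function, which need not be submodular. Ghaffari, Karger and Panigrahi [4] gave an approximation scheme for hedge cuts with $k=2$, and Chandrasekaran, Xu and Yu [5] extended it to fixed $k$. Jaffke et al. [6] showed that exact minimization is unlikely to be polynomial. Recent work extends the method to quotients of certain polymatroids [7] and to a fixed number of hypergraph objectives [8]. Sums of concave functions of graph cuts appear as cooperative cuts in [9], and the approximation scheme of [10] for such costs is exponential in the number of terms. All of these methods work with an explicit set of edges or elements that carry the cost.

The MDL criterion is given by an entropy oracle and has no edges. For a single submodular function, published exact algorithms reach $k=5$ [11], and greedy splitting gives constant factors for fixed $k$ [12]. These methods need the whole objective to be submodular. To our knowledge, no approximation scheme was known for a submodular criterion plus an unbounded number of single-linkage criteria, even when $k=2$.

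Our approach is to supply the missing edges. We construct a hypergraph that never overestimates a cut and is exact on singletons. These are the two properties that random contraction [13] needs, and unlike Rizzi's conditions they survive addition. For $k=2$ we combine this with the division into large and small hedges from [4]. For larger $k$ singletons do not give enough information, and we also condition on random samples, in the spirit of correlation rounding [14], and guess a few terminals, as in [15].

## 2 Background and Notation

Let $V$ be a set of $n\ge k\ge2$ elements. A *$k$-clustering* $\mathcal P$ is a partition of $V$ into $k$ nonempty clusters. We write $X+v$ for $X\cup\{v\}$, $a_+$ for $\max(a,0)$, and $f(Y\mid X)$ for $f(X\cup Y)-f(X)$. Given a submodular function $h:2^V\to\mathbb R$ with $h(\emptyset)=0$, define
$$G(\mathcal P)=\sum_{A\in\mathcal P}h(A)-h(V),\qquad g(X)=h(X)+h(V\setminus X)-h(V).$$
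Submodularity gives $\max_{A\in\mathcal P}g(A)\le G(\mathcal P)\le\sum_{A\in\mathcal P}g(A)$. The function $g$ is symmetric and submodular, and $g(\emptyset)=0$. Every such function is nonnegative and satisfies
$$g(X)+g(Y)\ge g(X\setminus Y)+g(Y\setminus X).\tag{1}$$

Let $\kappa(X,Y)=\min\{g(Z):X\subseteq Z\subseteq V\setminus Y\}$, with value $\infty$ if $X$ meets $Y$. This is nondecreasing in both arguments and submodular in $X\subseteq V\setminus Y$. The minimum has a unique inclusion-minimal minimizer $Z(X,Y)$, which grows with $X$ and can be found in polynomial time [16]. We can also compute a *Gomory-Hu tree* of $g$ in polynomial time [17, 2]. This is a tree on $V$ such that deleting any edge $e=vw$ leaves two components of $g$-value $\lambda_e=\kappa(\{v\},\{w\})$.

Our input consists of oracles for submodular functions $h_1,\dots,h_m$ and of caps $t_1,\dots,t_m>0$. The objective is
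$$F(\mathcal P)=\sum_{j=1}^mF_j(\mathcal P),\qquad F_j(\mathcal P)=\min\bigl(G_j(\mathcal P),t_j\bigr).$$
Oracle calls, arithmetic operations and biased coin flips have unit cost. This class of objectives is closed under conic combinations. A cap above $\sum_vg_j(\{v\})$ has no effect, so the class contains $\varphi(G)$ for every nondecreasing, concave, piecewise linear $\varphi$ with $\varphi(0)=0$.

When $h$ is entropy, $G$ is the description length minus the constant $h(V)$. Approximating $G$ therefore also approximates the description length.

For single linkage, let $d_1<\dots<d_l$ be the distances that occur. Let $G_i$ count the pairs at distance at most $d_i$ that lie in different clusters; here $h_i(X)$ counts the pairs at distance at most $d_i$ that meet $X$. Take any nonincreasing $\psi\ge0$ and put $\psi(d_{l+1})=0$. Then
$$\sum_i\bigl(\psi(d_i)-\psi(d_{i+1})\bigr)\min\bigl(G_i(\mathcal P),q\bigr)$$
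is the sum of $\psi$ over the $q$ smallest intercluster distances. With $q=1$ and $\psi(d)=d_l-d$, this is the single-linkage criterion written as a nonnegative cost. Larger $q$ gives an additive analogue of the robust criterion of [1].

We compare two clusterings by the *excess*
$$\operatorname{exc}(\mathcal P',\mathcal P)=\sum_j\bigl(F_j(\mathcal P')-F_j(\mathcal P)\bigr)_+ ,$$
which satisfies the triangle inequality. In the following statements $0<\varepsilon<1$, and each algorithm succeeds with probability at least $1/2$.

**Theorem 1.** *Given $L>0$, we can compute in time $\operatorname{poly}(m)\,n^{\operatorname{poly}(k/\varepsilon)}$ a list of $n^{\operatorname{poly}(k/\varepsilon)}$ $k$-clusterings with the following property. For every $k$-clustering $\mathcal P$ with $F(\mathcal P)\le L$, some $\mathcal P'$ in the list has $\operatorname{exc}(\mathcal P',\mathcal P)\le\varepsilon L$.*

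**Corollary 2.** *A $k$-clustering of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found in time $\operatorname{poly}(m)\,n^{\operatorname{poly}(k/\varepsilon)}$.*

**Theorem 3.** *For $k=2$, time $\operatorname{poly}(m)\,n^{O(\log(2/\varepsilon))}$ suffices. If $F$ is integer valued, an optimal 2-clustering can be found in time $\operatorname{poly}(m)\,n^{O(\log(\mathrm{OPT}+2))}$.*

Theorem 1 allows the weights of the criteria to be chosen after the list is computed. For any weights in $[0,1]$, the list contains a clustering whose weighted cost is at most $\varepsilon L$ above that of every $\mathcal P$ with $F(\mathcal P)\le L$.

Our algorithms repeatedly *merge* sets of elements into single elements. Each $h_j$ induces a submodular function on the smaller ground set, which we continue to call $V$, with size $n$. A merge *respects* $\mathcal P$ if every merged set lies within a cluster. In that case $\mathcal P$ survives with the same costs.

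Section 3 constructs the hypergraphs, and Section 4 uses them to prove the three statements above. Section 5 shows which improvements are impossible.

## 3 Hypergraph Minorants: Preserving the cost of every singleton

Our hypergraphs have nonnegative weights, and every hyperedge has at least two elements. A set $X$ *splits* a hyperedge that meets both $X$ and its complement. A clustering splits a hyperedge if one of its clusters does. We write $H(X)$ and $H(\mathcal P)$ for the total split weight, so $H(\{v\})$ is the degree of $v$.

**Theorem 4.** *Let $g$ be symmetric and submodular with $g(\emptyset)=0$. In polynomial time we can construct a hypergraph $H$ such that $H(X)\le g(X)$ for all $X\subseteq V$, and $H(\{v\})=g(\{v\})$ for all $v\in V$.*

We call $H$ a *minorant* of $g$. In Subsection 3.1 we treat one vertex of a Gomory-Hu tree, and in Subsection 3.2 we join the pieces. Subsection 3.3 explains how hypergraphs are used to merge elements.

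### 3.1 A single vertex

The first lemma uses the maximum adjacency order that underlies Queyranne's algorithm. We use the whole order, where that algorithm uses only its last two elements.

**Lemma 5.** *Let $p$ be a nondecreasing submodular function on a finite set $E$, with $p(\emptyset)=0$ and $\lambda_e=p(\{e\})$. We can compute partitions $\Pi_\theta$ of $\{e:\lambda_e>\theta\}$, for all $\theta\ge0$, with these properties.*

*(a) $\Pi_\theta$ changes at $O(|E|)$ values of $\theta$. If $\theta'<\theta$, each class of $\Pi_\theta$ lies in a class of $\Pi_{\theta'}$.*

*(b) $\int_0^\infty|\Pi_\theta|\,d\theta=p(E)$.*

*(c) Given numbers $0\le x_e\le\lambda_e$, let $N_\theta(x)$ count the classes of $\Pi_\theta$ that contain an element with $x_e>\theta$. Then some $C\subseteq\{e:x_e>0\}$ satisfies*
$$\int_0^\infty N_\theta(x)\,d\theta\le p(C)-\sum_{e\in C}(\lambda_e-x_e).$$

*Proof.* For $e\notin X$ let $I(e;X)=\lambda_e-p(e\mid X)$. This lies in $[0,\lambda_e]$ and is nondecreasing in $X$. Number the elements $1,2,\dots$ greedily, so that $i$ maximizes $I(\cdot\,;[i-1])$ among the elements not yet numbered. Let $\rho_i=I(i;[i-1])$, so that $\rho_1=0$. Since $p$ is nondecreasing,
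$$\rho_{i+1}\le I(i+1;[i-1])+p(i\mid[i-1])\le\rho_i+(\lambda_i-\rho_i)=\lambda_i .$$
Thus $\rho_i>\theta$ implies $\lambda_{i-1}>\theta$ and $\lambda_i>\theta$. Link $i-1$ to $i$ whenever $\rho_i>\theta$, and let $\Pi_\theta$ consist of the resulting runs in $\{e:\lambda_e>\theta\}$. Property (a) is clear. A run starts at $i$ exactly when $\rho_i\le\theta<\lambda_i$, and $\sum_i(\lambda_i-\rho_i)=p(E)$. This proves (b).

For (c), take a minimal set $C$ such that setting $x$ to zero outside $C$ changes no $N_\theta(x)$. For consecutive elements $i<l$ of $C$, put $\sigma_l=\min_{i<a\le l}\rho_a$. For the first element $l$ of $C$, put $\sigma_l=0$.

Consecutive elements $i<l$ share a class whenever $\theta<\sigma_l$. Hence $\sigma_l<\min(x_i,x_l)$, since otherwise the one with the smaller $x$-value could be dropped from $C$. In a class counted by $N_\theta(x)$, the first element $l\in C$ with $x_l>\theta$ must therefore have $\sigma_l\le\theta$. It follows that
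$$\int_0^\infty N_\theta(x)\,d\theta\le\sum_{l\in C}(x_l-\sigma_l).$$
On the other hand, $I(l;C\cap[l-1])\le I(l;[a-1])\le\rho_a$ for $i<a\le l$. Adding the elements of $C$ in order gives $p(C)\ge\sum_{l\in C}(\lambda_l-\sigma_l)$. The two bounds prove (c). $\square$

### 3.2 The whole tree

*Proof of Theorem 4.* Take a Gomory-Hu tree of $g$, and let $E_w$ be the set of tree edges at $w$. The *branch* of $e\in E_w$ is the component not containing $w$ that remains when $e$ is deleted. For $C\subseteq E_w$, let $p_w(C)$ be the least $g$-value of a union of branches at $w$ that includes the branches of $C$. This function is nondecreasing and submodular, with $p_w(\emptyset)=0$ and $p_w(E_w)=g(\{w\})$. The Gomory-Hu property gives $p_w(\{e\})=\lambda_e$. Apply Lemma 5 to $p_w$ to obtain partitions $\Pi^w_\theta$.

For each level $\theta$, discard the tree edges with $\lambda_e\le\theta$. Replace each vertex $w$ by one copy for each class of $\Pi^w_\theta$, incident with the edges of that class. Since the tree has no cycles, each component of the resulting forest contains at most one copy of any vertex. Its vertex set becomes a hyperedge of weight $d\theta$. Integrating over $\theta$ defines $H$, which has polynomial size by (a). By (b), the degree of $w$ is $g(\{w\})$.

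It remains to prove $H\le g$. Root the tree, and let $X_w$ be the vertex set of the subtree at $w$. We show by induction from the leaves that $H(Y)\le g(Y)$ for every $Y\subseteq X_w$. Let $Z$ be whichever of $Y$ and $V\setminus Y$ avoids $w$.

Consider an edge $e=wc$ to a child. Let $\beta_e$ be the weight of the hyperedges inside $X_c$ that $Z$ splits. The hyperedges that use $e$ form a shrinking family indexed by $\theta\in[0,\lambda_e)$. Those that meet $Z\cap X_c$ therefore correspond to an initial interval of levels, whose length we call $x_e$. Every hyperedge that meets both $X_c$ and its complement uses $e$, so
$$H(Z\cap X_c)=\beta_e+x_e .$$
If $c\in Z$, then $x_e=\lambda_e$. If $c\notin Z$, then $H(X_c\setminus Z)=\beta_e+\lambda_e$.

If $w$ has a parent edge $e$, then $Z$ contains all or none of its branch. Put $x_e=\lambda_e$ or $x_e=0$ accordingly, and put $\beta_e=0$. A hyperedge containing $w$ is split exactly when it meets $Z$. Hence
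$$H(Z)=\sum_{e\in E_w}\beta_e+\int_0^\infty N_\theta(x)\,d\theta .$$

Let $C$ be given by (c). We modify $Z$ on one child branch at a time. If $e=wc$ is in $C$, or if $c\in Z$, we add all of $X_c$. By submodularity and induction, $g$ decreases by at least
$$g(Z\cap X_c)-\lambda_e\ge\beta_e-(\lambda_e-x_e).$$
Otherwise we remove all of $X_c$. By (1) and induction, $g$ decreases by at least $g(X_c\setminus Z)-\lambda_e\ge\beta_e$. The final set is a union of branches that includes those of $C$. Therefore
$$g(Z)\ge\sum_{e\in E_w}\beta_e+p_w(C)-\sum_{e\in C}(\lambda_e-x_e)\ge H(Z).$$
At the root $X_w=V$, which completes the proof. $\square$

### 3.3 Generating random merges

The procedure SAMPLE takes hypergraphs $H_j$, caps $t_j>0$ and a budget $\Delta>0$. Put $\tau_j=\min(t_j,\Delta)$. The procedure activates each $j$ with probability $\tau_j/(2\Delta)$. For each active $j$, it selects each hyperedge of $H_j$ with probability $\omega/(\omega+\tau_j)$, where $\omega$ is the weight of the hyperedge. All choices are independent. It then merges every selected hyperedge.

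**Lemma 6.** *Suppose that $\sum_j\min(H_j(\mathcal P),t_j)\le\Delta$. Let $J=\{j:H_j(\mathcal P)<t_j\}$, and let $u_j(v)$ be the weight of the hyperedges of $H_j$ that contain $v$ and are not split by $\mathcal P$. Put*
$$z(v)=\min\Bigl(1,\frac1\Delta\sum_{j\in J}\min(u_j(v),t_j)\Bigr),\qquad\alpha=\frac1n\sum_vz(v).$$
*With probability at least $\alpha/48$, SAMPLE respects $\mathcal P$ and reduces $n$ by at least $\alpha n/48$.*

*Proof.* Index $j$ selects a split hyperedge with probability at most $\min(H_j(\mathcal P),t_j)/(2\Delta)$. So with probability at least $1/2$ no index does. Condition on this event, which leaves the indices independent.

An active $j$ misses a family of total weight $a$ with probability between $e^{-a/\tau_j}$ and $1/(1+a/\tau_j)$. For $j\in J$ we have $H_j(\mathcal P)\le\tau_j$. The conditional probability that $j$ selects a hyperedge containing $v$ is therefore at least
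$$\frac{\tau_j}{2\Delta}\cdot\frac1e\cdot\frac{\min(u_j(v),\tau_j)}{2\tau_j}\ge\frac{\min(u_j(v),\tau_j)}{11\Delta}.$$
Thus $v$ is covered with probability at least $1-e^{-z(v)/11}\ge z(v)/12$. With conditional probability at least $\alpha/24$, at least $\alpha n/24$ elements are covered. Merging reduces $n$ by at least half that number. $\square$

## 4 Conic Clustering

### 4.1 Near-optimal 2-clusterings

When $k=2$, either some singleton is nearly optimal or the minorants contain enough unsplit weight to make progress.

*Proof of Theorem 3.* Fix an optimal $\mathcal P$, of cost $b$. In each round we record all clusterings $\{\{v\},V\setminus\{v\}\}$ of the current ground set. Let $\mu$ be the least of their costs. If $\mu\le(1+\varepsilon)b$ we have succeeded, and this must happen if $\mathcal P$ survives until $n=2$. So assume that $\mu>(1+\varepsilon)b$.

Compute a minorant of each $g_j$, and call a hyperedge *large* if it has more than $n/4$ elements. If the large hyperedges for $j$ weigh more than $t_j$ in total, scale them down to total weight $t_j$. Let $\ell_j$ be their resulting weight, and put $s_j=t_j-\ell_j$. Let $M_j$ consist of the other hyperedges, and let $d_j(v)$ be the degree of $v$ in $M_j$. By Theorem 4,
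$$\min\bigl(g_j(\{v\}),t_j\bigr)\le\ell_j+\min(d_j(v),s_j),\tag{2}$$
$$F_j(\mathcal P)\ge(\text{split large weight for }j)+\min(M_j(\mathcal P),s_j).\tag{3}$$

An index with $s_j>0$ is *wide* if $\sum_v\min(d_j(v),s_j)\ge ns_j/2$, and *narrow* otherwise. An *item* is either a large hyperedge, with its weight, or a wide index $j$, with weight $s_j$. Let $\Lambda$ be the total weight of the items. We choose one of the following two steps at random, and do nothing if it is undefined.

* Draw an item in proportion to its weight. If it is a hyperedge, merge it. If it is an index $j$, run SAMPLE on $M_j$ alone, with cap and budget $s_j$.
* Run SAMPLE on the narrow $M_j$, with caps $s_j$ and budget $\Delta=\mu-\Lambda$.

Call an item *good* if it is an unsplit hyperedge, or a wide index with $M_j(\mathcal P)<s_j$. Merging a good hyperedge respects $\mathcal P$ and reduces $n$ by at least $n/8$. The split hyperedges of any $M_j$ contribute at most $M_j(\mathcal P)/4$ to its average degree, so for a good index Lemma 6 applies with $\alpha\ge1/4$. Hence, if the good items weigh more than $\varepsilon\Lambda/2$, then with probability $\Omega(\varepsilon)$ the first step respects $\mathcal P$ and reduces $n$ by at least $n/192$.

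Otherwise let $b'=\sum_{j\text{ narrow}}\min(M_j(\mathcal P),s_j)$. By (3), $b\ge(1-\varepsilon/2)\Lambda+b'$. So $\mu>(1+\varepsilon)b\ge\Lambda+b'$, that is, $\Delta>b'$. By (2), every $v$ satisfies
$$\sum_{j\text{ narrow}}\min(d_j(v),s_j)\ge\Delta .$$
Dropping a narrow index with $M_j(\mathcal P)\ge s_j$ lowers the average of this sum by at most $s_j/2$. Dropping the split hyperedges of any other narrow index lowers it by at most $M_j(\mathcal P)/4$. The total loss is at most $b'/2\le\Delta/2$, so Lemma 6 applies to the second step with $\alpha\ge1/2$.

Thus $O(\log n)$ rounds suffice, and each succeeds with probability $\Omega(\varepsilon)$. We repeat the process $n^{O(\log(2/\varepsilon))}$ times and return the best recorded clustering. For integer costs, first find a clustering of cost $b_1\le2\,\mathrm{OPT}$, and then use $\varepsilon=1/(b_1+2)$. $\square$

### 4.2 Replacing a cluster by a singleton

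For $k>2$ we replace clusters by singletons one at a time. Let $A$ and $B$ be distinct clusters, each with at least two elements, and let $v\in B$. The *move* at $v$ transfers $B\setminus\{v\}$ to $A$. In this subsection we fix one function $h$. We first bound the cost of a move using only a few elements of $A$.

**Lemma 7.** *Let $R_1,R_2\subseteq V$ be disjoint, and for $v\notin R_1\cup R_2$ put*
$$x(v)=\tfrac12\bigl[g(v\mid R_1)+g(v\mid R_2)\bigr].$$
*Then $0\le x(v)\le g(\{v\})$. If $R_1,R_2\subseteq A$ and $v\in B$, the move at $v$ increases $G$ by at most $x(v)$.*

*Proof.* We have $g(v\mid R)=h(v\mid R)-h(v\mid V\setminus(R+v))$. So $x(v)$ is the average of
$$h(v\mid R_1)-h\bigl(v\mid V\setminus(R_2+v)\bigr)\tag{4}$$
and the same expression with $R_1$ and $R_2$ exchanged. By submodularity, both lie between $0$ and $g(\{v\})$. With $B'=B\setminus\{v\}$, the move changes $G$ by
$$h(B'\mid A)-h(B'\mid v)\le h(B'\mid R_1)-h(B'\mid R_1+v)=h(v\mid R_1)-h(v\mid R_1\cup B').$$
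This is at most (4). The exchanged bound holds in the same way, and we average the two. $\square$

We now construct a hypergraph whose *unsplit* hyperedges account for most of $x(v)$. For an integer $r\ge2$, a *sample* consists of distinct random elements, arranged as follows:

* sets $X,R_1,R_2$ of size $r$, and a set $X'$ of size $3r^3$;
* sequences $a_1,\dots,a_r$ and $a'_1,\dots,a'_r$.

It also includes independent uniform indices $i,i'\in\{0,\dots,r-1\}$. Define
$$Y(w)=Z(X+w,X'),\qquad U_l=Z(X,X')\cup Y(a_1)\cup\dots\cup Y(a_l),$$
and define $U'_l$ in the same way from the second sequence. Put $Z_1=U_i\setminus U'_{i'}$ and $Z_2=U'_{i'}\setminus U_i$. On $V'=V\setminus(Z_1\cup Z_2)$ consider
$$g'(Y)=\tfrac12\bigl[g(Y\mid Z_1)+g(Y\mid Z_2)\bigr].$$
This function is submodular and vanishes at $\emptyset$. It is symmetric on $V'$, because $(V'\setminus Y)\cup Z_1$ is the complement of $Y\cup Z_2$.

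We also have $g'(S\cap V')\le g(S)$ for every $S\subseteq V$. To see this, put $S_c=S\cap Z_c$. Submodularity and (1) give
$$g(S\cap V'\mid Z_1)\le g(S\setminus S_2)-g(S_1)\le g(S)+g(S_2)-g(S_1),$$
and we add the corresponding bound for $Z_2$.

Let $H$ and $H'$ be minorants of $g$ and $g'$, and let $\widehat H=H+H'$. A hyperedge split by $\mathcal P$ is split by at least two clusters. Therefore
$$H(\mathcal P)\le\tfrac k2G(\mathcal P),\qquad H'(\mathcal P)\le\tfrac k2G(\mathcal P).\tag{5}$$

A pair of sets $(T,R)$ is *valid* for a cluster $A$ if $T\cap A=\emptyset$ and $R\subseteq A$. The next lemma says that $x(v)$ is accounted for, unless $v$ is expensive to place on the side of $T$.

**Lemma 8.** *Let $b=G(\mathcal P)$, let $A\in\mathcal P$ have at least $10r^3$ elements, and let $(T,R)$ be valid for $A$. Draw the sample and a further element $v$ uniformly without replacement from $A$. Let $u(v)$ be the weight of the unsplit hyperedges of $\widehat H$ that contain $v$, and let*
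$$\iota(v)=\kappa(T+v,R\cup X')-\kappa(T,R\cup X').$$
*Then*
$$\mathbb E\,(x(v)-u(v))_+\le\frac{10kb}{r}+2kr\,\mathbb E\min(\iota(v),b).$$

*Proof.* By Lemma 7, Theorem 4 and (5), we always have $x(v)-u(v)\le kb/2$. For the analysis, draw a further set $W$ of $r$ new elements of $A$. Let $N$ consist of $X$ and the two sequences, so $|N|=3r$, and write $f(\cdot)=\kappa(\cdot,X')$. Consider the events
$$\mathcal E_0:\ f(N)\le2b,\qquad\mathcal E:\ f(N+v)\le2b,\qquad\mathcal D:\ v\notin Z(N,X')\text{ and }W\cap Y(v)=\emptyset .$$
Note that $\mathcal E$ implies $\mathcal E_0$.

**Step 1: the probability of $\mathcal E$.** We have $\kappa(T,R\cup X')\le g(A)\le b$. Monotonicity and submodularity of $\kappa$ then give $f(N+v)\le b+\sum_{w\in N+v}\iota(w)$. If $\mathcal E$ fails, it follows that $\sum_{w\in N+v}\min(\iota(w),b)\ge b$. Hence
$$b\Pr[\neg\mathcal E]\le(3r+1)\,\mathbb E\min(\iota(v),b).$$

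**Step 2: the probability of $\mathcal D$.** Let $M$ be $N$ or $X+v$. Choose at random $r^2$ disjoint groups of size $|M|$ in $X'$, and regard $M$ as one more group. For each group $K$, form the set $Z(K,(M\cup X')\setminus K)$. These sets are pairwise disjoint, by the usual argument for isolating cuts [18]. Indeed, by (1) the two differences of any two of them are again minimizers, so minimality forbids an overlap. The groups are exchangeable, so a further random element lies in $Z(M,X')$ with probability at most $1/r^2$. Thus $\Pr[\neg\mathcal D]\le(r+1)/r^2\le2/r$.

**Step 3: the sets $Z_1,Z_2$ have small cost.** For $M=X+a_l$, submodularity gives $\sum_{w\in M}(f(M)-f(M\setminus\{w\}))\le f(M)$. Permuting the elements of $M$ does not affect $\mathcal E_0$, so
$$\mathbb E\bigl[\mathbf 1_{\mathcal E_0}\,f(a_l\mid X)\bigr]\le\frac{2b}{r+1}.$$
The set $U_{l-1}\cap Y(a_l)$ contains $X$ and avoids $X'$, so $g(U_l)\le g(U_{l-1})+f(a_l\mid X)$. Also $g(U_0)=f(X)\le2b$ on $\mathcal E_0$. Hence $\mathbb E[\mathbf 1_{\mathcal E_0}g(U_l)]\le4b$, and the same holds for $U'_l$. By (1), for all $l,l'\le r$,
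$$\mathbb E\Bigl[\mathbf 1_{\mathcal E_0}\bigl(g(U_l\setminus U'_{l'})+g(U'_{l'}\setminus U_l)\bigr)\Bigr]\le8b.\tag{6}$$

**Step 4: little of the degree of $v$ in $H'$ is split.** Let $Y=Y(v)\setminus(U_i\cup U'_{i'})$, and let $\gamma(l,l')=\mathbb E[\mathbf 1_{\mathcal E}\,g(U_l\setminus U'_{l'})]$. By (6), $0\le\gamma\le8b$. Now $Z_1\cup Y=(U_i\cup Y(v))\setminus U'_{i'}$, and exchanging $v$ with $a_{i+1}$ does not affect $\mathcal E$. Therefore
$$\mathbb E\bigl[\mathbf 1_{\mathcal E}\,g(Y\mid Z_1)\bigm|i,i'\bigr]=\gamma(i+1,i')-\gamma(i,i').$$
The average over $i$ telescopes to at most $8b/r$. The same argument applies to $Z_2$, so $\mathbb E[\mathbf 1_{\mathcal E}\,g'(Y)]\le8b/r$.

On $\mathcal D$, the set $Y$ contains $v$ and avoids $W$, because $U_i\cup U'_{i'}\subseteq Z(N,X')$. So the hyperedges of $H'$ that contain $v$ and meet $W$ weigh at most $H'(Y)\le g'(Y)$. Let $\omega$ be the weight of the hyperedges of $H'$ that are split by $\mathcal P$, contain $v$ and avoid $W$. The construction of $H'$ does not use $W+v$, so exchangeability and (5) give $\mathbb E\,\omega\le kb/(2(r+1))$. On $\mathcal D$ we conclude that
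$$u(v)\ge g'(\{v\})-g'(Y)-\omega .$$

**Step 5: the degree of $v$ in $H'$ is not much less than $x(v)$.** Take any sets $M$ and $Z$. List $M\setminus Z$ as $w_1,w_2,\dots$, and let $M_l=\{w_1,\dots,w_l\}$. By submodularity,
$$\bigl(g(w_l\mid M\setminus\{w_l\})-g(w_l\mid Z)\bigr)_+\le g(w_l\mid M_{l-1})-g(w_l\mid Z\cup M_{l-1}).$$
The right sides sum to $g(M\setminus Z)-g(M\cup Z)+g(Z)$, which is at most $2g(Z)$ by (1). Apply this with $M=R_c+v$ and $Z=Z_c$, for $c=1,2$. Permuting the elements of $M$ affects neither $Z_c$ nor $\mathcal E_0$. Together with (6), this gives
$$\mathbb E\Bigl[\mathbf 1_{\mathcal E_0}\mathbf 1_{v\in V'}\bigl(x(v)-g'(\{v\})\bigr)_+\Bigr]\le\frac{8b}{r+1}.$$

Finally, we use Steps 4 and 5 on $\mathcal E\cap\mathcal D$, and the bound $kb/2$ elsewhere. Since $g'\ge0$, we obtain
$$\mathbb E\,(x(v)-u(v))_+\le\frac{16b}{r}+\frac{kb}{2r}+\frac{kb}{2}\Bigl(\frac2r+\Pr[\neg\mathcal E]\Bigr).$$
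The lemma follows from Step 1 and $k\ge2$. $\square$

### 4.3 Near-optimal $k$-clusterings

We return to $m$ criteria. We use one sample for all of them, and write $x_j,u_j,\iota_j,\widehat H_j$ for the objects of Subsection 4.2. Set
$$\Delta=2L,\qquad\delta=\frac{\varepsilon}{2k},\qquad s=\Bigl\lceil\frac{16}{\delta}\Bigr\rceil,\qquad r=\Bigl\lceil\frac{240ks}{\delta}\Bigr\rceil,\qquad\eta=\frac1{r^2},$$
$$y_j(v)=\min(x_j(v),t_j),\qquad\Psi(T,R)=\sum_j\min\bigl(\kappa_j(T,R),2t_j\bigr).$$

The algorithm stores $k$ pairs of sets, initially empty. After a merge, each stored set is replaced by its image. While $n>20kr^3$, the algorithm picks a stored pair $(T,R)$ at random. It draws a sample and a further set $Q$ of $s$ elements, uniformly without replacement from $V$. It then performs one of four operations, chosen uniformly.

0. Replace the stored pairs by $k$ uniformly random pairs of sets, each set of size at most $6r^5$.
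1. Merge $D_1=\{w:\Psi(T+w,R\cup X')>\Psi(T,R\cup X')+\eta\Delta\}$.
2. Run SAMPLE on the hypergraphs $\widehat H_j/k$, with caps $t_j$ and budget $\Delta$.
3. Merge a uniformly random subset of
$$D_3=\Bigl\{w\notin R_1\cup R_2:\ \sum_j\bigl(y_j(w)-\max_{q\in Q}y_j(q)\bigr)_+\le\frac{\delta\Delta}2\Bigr\}.$$

When the loop ends, it outputs a uniformly random $k$-clustering of the remaining elements, if there is one.

Call a move *cheap* if its excess is at most $\delta\Delta$. Call a valid pair $(T,R)$ for $A$ *stable* if
$$\Psi(T+w,R\cup X')\le\Psi(T,R)+\eta\Delta\quad\text{for all }w\notin A\text{ and all }X'\subseteq A\text{ with }|X'|\le3r^3 .$$

**Lemma 9.** *Suppose that $n>20kr^3$, that $F(\mathcal P)\le\Delta$, and that $\mathcal P$ has no cheap move. Let $(T,R)$ be stable for a largest cluster $A$. Then, with probability at least $2^{-\operatorname{poly}(k/\varepsilon)}$, a round that uses $(T,R)$ respects $\mathcal P$ and reduces $n$ by at least $\eta n/(192k^2)$.*

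*Proof.* A round draws fewer than $10r^3\le|A|/2$ elements. They all lie in $A$ with probability at least $(2k)^{-10r^3}$, and we condition on this. Let $v$ be uniform among the remaining elements of $A$, of which there are at least $n/(2k)$. Put $b_j=G_j(\mathcal P)$ and $J=\{j:b_j<t_j\}$, so that
$$\sum_{j\in J}b_j+\sum_{j\notin J}t_j\le\Delta .$$
Let $z(v)=\min\bigl(1,\Delta^{-1}\sum_{j\in J}\min(u_j(v),t_j)\bigr)$. There are three cases.

**Case 1: $\Pr[v\in D_1]\ge\eta$.** Stability implies $D_1\subseteq A$. With probability at least $\eta/2$ we have $|D_1|\ge\eta n/(4k)>2$, and then operation 1 succeeds.

**Case 2: $\mathbb E\,z(v)\ge\eta$.** With probability at least $\eta/2$, the mean of $z(v)$ given the draw is at least $\eta/2$. By (5), $\widehat H_j(\mathcal P)/k\le b_j$. So Lemma 6 applies to operation 2, with an index set that contains $J$ and with $\alpha\ge\eta/(4k^2)$.

**Case 3: neither holds.** For $j\in J$ we have $\kappa_j(T,R\cup X')\le b_j<t_j$. Adding $v$ to $T$ therefore raises the $j$th term of $\Psi(T,R\cup X')$ by at least $\min(\iota_j(v),b_j)$, and it lowers no term. The sum of these minima over $J$ is thus at most $\eta\Delta$ when $v\notin D_1$. It is always at most $\Delta$, so its mean is at most $2\eta\Delta$. Put $\xi(v)=\sum_{j\in J}y_j(v)$. Summing Lemma 8 over $J$ gives
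$$\mathbb E\min(\xi(v),\Delta)\le\Delta\,\mathbb E\,z(v)+\sum_{j\in J}\mathbb E\,(x_j(v)-u_j(v))_+\le\Bigl(\eta+\frac{10k}r+4kr\eta\Bigr)\Delta\le\frac{15k\Delta}{r}.$$
The same bound holds for each $q\in Q$. By Markov's inequality,
$$\Pr\Bigl[\sum_{q\in Q}\xi(q)>\frac{\delta\Delta}2\Bigr]\le\frac18,\qquad\Pr\Bigl[\xi(v)>\frac{\delta\Delta}4\Bigr]\le\frac18 .$$
For $j\notin J$, the element $v$ is the strict maximizer of $y_j$ on $Q+v$ with probability at most $1/(s+1)$. So these indices contribute at most $\Delta/(s+1)$ in expectation to the sum that defines $D_3$. Their contribution exceeds $\delta\Delta/4$ with probability at most $1/4$.

Thus, with probability at least $1/2$, we have both $\sum_{q\in Q}\xi(q)\le\delta\Delta/2$ and $v\in D_3$. It follows that, with probability at least $1/4$, the draw satisfies
$$\sum_{q\in Q}\xi(q)\le\frac{\delta\Delta}2\qquad\text{and}\qquad|D_3\cap A|\ge\frac n{8k}.$$
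For such a draw, every $w\in D_3$ has $\xi(w)\le\delta\Delta$. A move into $A$ at $w$ has excess at most $\xi(w)$, by Lemma 7 and because the criteria outside $J$ are already at their caps. Since no move is cheap, every element of $D_3\setminus A$ is a singleton cluster. There are at most $k-1$ of these. With probability at least $2^{-k}$, operation 3 avoids them all and merges at least half of $D_3\cap A$. $\square$

It remains to show that cheap moves and unstable pairs arise only a bounded number of times.

*Proof of Theorem 1.* Fix $\mathcal P_0$ with $F(\mathcal P_0)\le L$. In the analysis we maintain a target clustering $\mathcal P$, initially $\mathcal P_0$, and we follow a run whose merges all respect the target.

Whenever the target has a cheap move, we apply it. Each move adds a singleton cluster, and no singleton cluster is ever lost. So there are at most $k-1$ moves. At all times,
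$$\operatorname{exc}(\mathcal P,\mathcal P_0)\le(k-1)\delta\Delta\le\varepsilon L,\qquad F(\mathcal P)\le\Delta .$$

We also maintain a valid pair for each cluster, and reset all pairs to empty after a move. Whenever a pair is unstable, we enlarge it by a violating $w$ and $X'$. This raises its $\Psi$-value by more than $\eta\Delta$. A merge that respects $\mathcal P$ keeps the pair valid. It cannot lower $\Psi$, because it only removes candidates from the minima that define the $\kappa_j$. Every valid pair has $0\le\Psi\le2F(\mathcal P)\le2\Delta$. Between moves, each pair is therefore enlarged at most $2r^2$ times, and its sets have at most $6r^5$ elements.

Consequently the stored pairs need to be replaced at most $k(2kr^2+1)$ times. Each time, operation 0 produces the required pairs with probability $n^{-\operatorname{poly}(k/\varepsilon)}$. Here and below, $n$ is the original size. In every other round, Lemma 9 applies to one of the stored pairs. We need $O(k^2r^2\log n)$ such rounds, and each succeeds with conditional probability $2^{-\operatorname{poly}(k/\varepsilon)}$. The final random clustering equals the target with probability at least $k^{-20kr^3}$.

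We abandon any run that exceeds this total number of rounds. One run then outputs a suitable $\mathcal P'$ with probability at least $\pi=n^{-\operatorname{poly}(k/\varepsilon)}$. There are at most $k^n$ choices of $\mathcal P_0$, so $\lceil(n\ln k+1)/\pi\rceil$ independent runs serve all of them with probability at least $1/2$. $\square$

*Proof of Corollary 2.* We only need to find a suitable $L$. Given $\mathcal P$, let $c_j$ be the largest $\lambda_e$ among the edges of the Gomory-Hu tree of $g_j$ that join different clusters. Then $G_j(\mathcal P)\ge c_j$. Up to complementation, a cluster is the symmetric difference of the cuts of the tree edges that leave it. By (1) and submodularity, $g_j$ is subadditive under symmetric differences. Hence $G_j(\mathcal P)\le2nc_j$.

It follows that $\mu\le F(\mathcal P)\le2mn\mu$, where $\mu=\max_j\min(c_j,t_j)$ is one of at most $mn$ computable numbers. If none of these numbers is positive, then $F$ is identically zero. Otherwise we apply Theorem 1 with accuracy $\varepsilon/2$ to every $L=2^i\mu$, where $\mu$ is a positive candidate and $0\le i\le\lceil\log_2(2mn)\rceil$. We return the best clustering found.

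If $\mathrm{OPT}>0$, one of these budgets lies in $[\mathrm{OPT},2\,\mathrm{OPT}]$. If $\mathrm{OPT}=0$, the smallest budget gives a cost below every positive candidate, and such a cost is zero. $\square$

## 5 Negative Results

We first give the example promised in the introduction. Rizzi's consistency condition requires that $f(A,W)\ge f(B,W)$ imply $f(A,W\cup B)\ge f(B,W\cup A)$, for disjoint $A,B,W$. Let $V=\{a,b,c,d\}$. Give the pairs $ab$ and $cd$ distance 1, and all other pairs distance 4. As random variables, let $a=c$ be two fair bits, and let $b=d$ be two further independent fair bits. Put $f(X,Y)=4-D(X,Y)+I(X;Y)$, where $D$ is the least distance between the two sets and $I$ is their mutual information. For $A=\{b,d\}$, $B=\{c\}$ and $W=\{a\}$,
$$f(A,W)=3>2=f(B,W),\qquad f(A,W\cup B)=3<5=f(B,W\cup A).$$
So the sum is not consistent. The maximum adjacency order for $f$ that starts at $a$ continues with $b$, and the algorithm merges $c$ with $d$. This destroys the unique optimum $\{\{a,c\},\{b,d\}\}$. The other starting points are symmetric.

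No other exact polynomial algorithm is likely to exist. Global Label Min-Cut asks for the fewest edge labels whose removal disconnects a graph. With $m$ labels, this is a sum of $m$ single-linkage criteria with values in $\{0,1\}$. Under the Exponential Time Hypothesis it has no algorithm with running time $(nm)^{o(\log n/(\log\log n)^2)}$ [6]. The same hypothesis therefore excludes a scheme that is polynomial in $1/\varepsilon$, and it shows that the exact algorithm of Theorem 3 cannot be made polynomial. For randomized algorithms we assume the randomized form of the hypothesis.

The exponent of the list size in Theorem 1 must grow at least linearly in $1/\varepsilon$. Join two vertices by $q$ internally disjoint paths with $l$ edges each, and give every edge its own criterion. Take $k=2$, $L=q$ and $\varepsilon<1/q$. Each of the $l^q$ cuts that use one edge from every path is inclusion-minimal. Every other 2-clustering has excess at least 1 over it, so all of these cuts must appear in the list.

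Finally, concavity cannot be dropped, for reasons similar to the hardness of multicriteria cuts [19]. Given a 3-CNF formula, let $V$ consist of its variables and two elements $\top$ and $\bot$. Write $[vw]$ for the indicator that $v$ and $w$ are separated. For each variable $v$, use the cost $([v\top]+[v\bot]-1)_+$. For each clause, use $(\Sigma-2)_+$, where $\Sigma$ adds $[v\top]$ over its positive literals and $[v\bot]$ over its negative ones. Each term is a nondecreasing convex function of a graph cut. A 2-clustering has total cost zero exactly when it separates $\top$ from $\bot$ and the variables placed with $\top$ form a satisfying assignment. So approximation within any factor is NP-hard.

## 6 Conclusions

Single-linkage and MDL criteria can be combined in any number and with any positive weights, at an arbitrarily small loss in the objective. The algorithm relies on a hypergraph that lies below a submodular criterion and matches its singleton values. This hypergraph may allow other random contraction arguments to be applied to functions given only by an oracle. Our exponent for general $k$ is far too large for practical use. We do not know whether Corollary 2 holds with exponent $O_k(\log(2/\varepsilon))$ for $k\ge3$, or whether the algorithms can be made deterministic.
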